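\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\pred}{\mathsf{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\vol}{vol}

\title{Label Cleaning Is All or Nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majority vote makes almost any surrogate loss consistent, at a cost of order $\gamma^{-2}$ labels per example when the correct answer wins by a margin $\gamma$. We study when this cost is necessary. For classification, matching, and majority ranking, and for every bounded surrogate and decoder, there is no intermediate regime: if some aggregation of $O(\gamma^{-2+\kappa})$ labels, $\kappa>0$, gives a comparison inequality with a constant polynomial in $\gamma$, then so does an aggregation of a constant number. We then identify the boundary between the two regimes for every task determined by majority answers to binary questions. A constant number of labels suffices for convex surrogates of dimension $d$ if and only if the task has a parity decision tree of depth $d$. We also give an exact criterion for each fixed polyhedral surrogate. In particular, ranking $k$ items by strictly transitive majority preferences requires full cleaning in every dimension below $\log_2 k!$, and this threshold is sharp up to an additive constant.
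\end{abstract}

\section{Introduction}

Anyone who builds a supervised dataset must decide how many annotators will see each example. If the population's preferred answer wins by a margin $\gamma$, recovering it takes on the order of $\gamma^{-2}$ responses. A learner does not always need clean answers, however. Logistic regression over a rich enough class finds the Bayes classifier from one noisy label per example, for any $\gamma>0$. Between one raw label and a fully cleaned one lies a wide range of budgets and aggregation rules, and we ask what that range offers.

Cheng and Duchi~\cite{CD} prove that majority vote makes almost any surrogate consistent as the number $m$ of labels per example grows. They also exhibit a ranking problem for which a fixed $m$ is enough. They ask for a theory that accounts jointly for the task, the surrogate, and $m$, and in particular for a separation of the problems that need cleaning from those that do not. These are the questions we take up.

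Classical calibration theory~\cite{BJM,St} treats $m=1$. In that setting, convex losses on item scores fail for pairwise ranking~\cite{DMJ,CUG}, and Duchi, Mackey, and Jordan~\cite{DMJ} restore consistency by aggregating with $m\to\infty$. Ramaswamy and Agarwal~\cite{RA} give the basic lower bound on the dimension of a consistent convex surrogate; see~\cite{Zh} for a recent application. Their argument uses exact ties between predictions and the linearity of the risk in the label distribution. A margin condition removes the ties, and aggregation removes the linearity. Casalaina-Martin et al.~\cite{CFMW} introduce the tradeoff between dimension and repeated observations in property elicitation, with lower bounds on $m$ for smooth one-dimensional reports. Aiyer and Shao~\cite{AS} study repeated comparisons for a different purpose, identifying average utilities in a heterogeneous population.

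Our first result is a gap theorem. Consider any task with a distribution at which all predictions tie, in the sense of Definition~\ref{def:centered}. For every surrogate, convex or not, either a constant number of labels suffices or no aggregator improves on the exponent of majority vote. We then decide between these alternatives for tasks that are functions of majority answers. For convex surrogates the deciding quantity is the depth of a parity decision tree. In effect, each coordinate of the score carries one bit about the answers until $m$ approaches $\gamma^{-2}$, at which point a single coordinate can carry all of them. As consequences, full cleaning is necessary for every convex loss that ranks four or more items by one score each, for the multiclass hinge loss, and for every convex surrogate whose dimension is below the bound of~\cite{RA}.

The gap theorem rests on simulating many weak labels from a few real ones, in the spirit of Bernoulli factories~\cite{KO}, sample amplification~\cite{AGSV}, and reductions by signed kernels~\cite{LBP}. The lower bound starts from a classical observation: when its arguments have widely different magnitudes, a polynomial takes the sign of one monomial, and that sign is a parity. This is related to the intersection theorem of Minsky and Papert~\cite{MP} and to Rabin's bound for algebraic decision trees~\cite{Ra}, and it underlies the theory of fans in real geometry~\cite{ABR}. The minimizer of an arbitrary convex loss has no algebraic description, so our main work is to extract a decision tree from convexity alone.

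\section{Preliminaries}

Let $\mc{Y}$ be a finite set of labels and $\mc{R}$ a finite set of predictions. Each example $X$ has a conditional label distribution $p_X$ on $\mc{Y}$. A \emph{task} consists of a set $\mc{P}$ of such distributions and, for each $p\in\mc{P}$, a correct prediction $y^\star(p)\in\mc{R}$ and a margin $\Delta(p)>0$. We write $\mc{P}_\gamma=\{p\in\mc{P}:\Delta(p)\ge\gamma\}$. The task stays fixed throughout while $\gamma\to0$.

\begin{example}[Finite losses]\label{ex:loss}
Let $\ell:\mc{R}\times\mc{Y}\to[0,1]$ have distinct rows $\ell_r=\ell(r,\cdot)$. The set $\mc{P}$ contains the distributions for which $\ip{p}{\ell_r}$ has a unique minimizer $r=y^\star(p)$. The margin $\Delta(p)$ is the excess loss of the second-best prediction.
\end{example}

\begin{example}[Majority tasks]\label{ex:maj}
A label records responses to $n$ binary questions through a map $v:\mc{Y}\to[-1,1]^n$, where a zero can stand for an unanswered question. We assume that $0$ is interior to the convex hull of $v(\mc{Y})$. Put $\mu(p)=\E_p[v(Y)]$, so that $\sgn\mu(p)$ lists the population's majority answers. Given $S\subset\{\pm1\}^n$ and $T:S\to\mc{R}$, define
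\[
\mc{P}=\{p:\sgn\mu(p)\in S\},\qquad
y^\star(p)=T(\sgn\mu(p)),\qquad
\Delta(p)=\min_i|\mu_i(p)|.
\]
The set $S$ expresses structure in the majority answers, such as transitivity or sparsity. Individual annotators need not respect it.
\end{example}

\begin{definition}\label{def:centered}
A task is \emph{centered} if there is a distribution $p_0$ of full support such that, for all $p\in\mc{P}$ and $\lambda\in(0,1]$, the \emph{dilution} $p^\lambda=(1-\lambda)p_0+\lambda p$ lies in $\mc{P}$ and satisfies $y^\star(p^\lambda)=y^\star(p)$ and $\Delta(p^\lambda)\ge\lambda\Delta(p)$.
\end{definition}

Every majority task is centered at a full-support $p_0$ with $\mu(p_0)=0$. A finite loss is centered whenever all predictions tie at a distribution of full support. The uniform distribution does this for the zero-one, Hamming, Kendall, and bipartite matching losses.

\subsection{Label aggregation}

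A \emph{surrogate} is a loss $\varphi:\Theta\times\mc{A}\to[0,1]$ together with a decoder $\pred:\Theta\to\mc{R}$. It is \emph{convex of dimension $d$} if $\Theta\subset\R^d$ is convex and each $\varphi(\cdot,a)$ is convex. We assume no smoothness, and the decoder is arbitrary. An \emph{aggregator} is a possibly randomized map $A:\mc{Y}^m\to\mc{A}$. For independent labels $Y_1,\ldots,Y_m\sim p$, set
\[
L(s,p)=\E_p[\varphi(s,A(Y_1,\ldots,Y_m))],\qquad
\delta(s,p)=L(s,p)-\inf_{s'\in\Theta}L(s',p).
\]
The \emph{calibration gap} at margin $\gamma$ is
\[
\zeta(\gamma)=\inf\{\delta(s,p):p\in\mc{P}_\gamma,\ \pred(s)\ne y^\star(p)\}.
\]
It is the best constant in the comparison inequality
\[
\zeta(\gamma)\,\mathbb{P}\big(\pred(f(X))\ne y^\star(p_X)\big)\le\E[\delta(f(X),p_X)],
\]
taken over all predictors $f$ and all data distributions with $p_X\in\mc{P}_\gamma$. The right side is the excess surrogate risk.

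\begin{definition}\label{def:suffice}
Fix a task and a class $\mc{C}$ of surrogates, possibly a single one. We say that \emph{$m(\gamma)$ labels suffice} if there is $C<\infty$ such that, for all small $\gamma$, some surrogate in $\mc{C}$ and some aggregator of at most $m(\gamma)$ labels have $\zeta(\gamma)\ge\gamma^C$. Both may depend on $\gamma$. The class \emph{requires cleaning} if there is no $\kappa>0$ for which $O(\gamma^{-2+\kappa})$ labels suffice.
\end{definition}

The gap is the accuracy to which one must minimize the surrogate risk, so its size matters as well as its positivity~\cite{OBL}. Definition~\ref{def:suffice} allows any polynomial size. It therefore also covers losses whose range is polynomial in $1/\gamma$, after rescaling.

For a fixed surrogate and aggregator with semialgebraic $L$ and $\pred$, the polynomial gap follows from ordinary Fisher consistency on $\mc{P}$ in both examples. Indeed, the least excess risk of a wrongly decoded score is then a positive continuous function on the compact set $\mc{P}_\gamma$. So $\zeta$ is positive and semialgebraic, and $1/\zeta(\gamma)$ grows at most polynomially~\cite[Sec.~2.6]{BCR}.

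\subsection{Majority vote}\label{sec:vote}

Following~\cite{CD}, call a surrogate \emph{identifying} if there are $c\in(0,1]$ and pairs $(s_r,a_r)_{r\in\mc{R}}$ with $\varphi(s,a_r)\ge\varphi(s_r,a_r)+c$ whenever $\pred(s)\ne r$. Their argument shows that $O(\gamma^{-2})$ labels then suffice in both examples. Output $a_{\hat r}$, where $\hat r$ is the correct prediction for the empirical distribution, or is arbitrary if there is none. Hoeffding's inequality gives $\mathbb{P}(\hat r\ne y^\star(p))\le c/4$ with $m=O(\gamma^{-2})$, so $\zeta(\gamma)\ge c(1-c/4)-c/4\ge c/2$.

Convex identifying surrogates exist already in dimension one: number the predictions, use $|s-r|/|\mc{R}|$ on $[1,|\mc{R}|]$, and decode by rounding.

\section{A gap in the number of labels}\label{sec:gap}

A sample of $m$ labels from the dilution $p^\lambda$ contains about $\lambda m$ draws from $p$. Nevertheless, when $\lambda\sqrt m$ is small, a few draws from $p$ reproduce the whole sample to high accuracy.

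\begin{proposition}\label{prop:sim}
Let $p_0$ have full support and let $N\ge1$. There is $C_N=C_N(p_0)$ such that for all $m\ge1$ and $\lambda\in(0,1]$, some randomized map $G:\mc{Y}^N\to\mc{Y}^m$ satisfies
\[
\big\|\mathrm{Law}(G(Y_1,\ldots,Y_N))-(p^\lambda)^{\otimes m}\big\|_{\mathrm{TV}}\le C_N(\lambda\sqrt m)^{N+1}
\]
for every distribution $p$, where $Y_1,\ldots,Y_N\sim p$ are independent.
\end{proposition}

Dilution does not change the answer to a centered task. We may therefore dilute heavily and run an aggregator designed for a much smaller margin on simulated labels. This gives our first theorem; Appendix~\ref{app:gap} proves both results.

\begin{theorem}\label{thm:gap}
Consider a centered task and any class of surrogates. If $O(\gamma^{-2+\kappa})$ labels suffice for some $\kappa>0$, then a constant number of labels suffices.
\end{theorem}

An identifying surrogate for a centered task from Example~\ref{ex:loss} or~\ref{ex:maj} thus has only two possible behaviors. Either boundedly many labels suffice, or majority vote has the optimal exponent among all aggregators.

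Proposition~\ref{prop:sim} acts before any loss is chosen, so it applies equally to finite samples and restricted hypothesis classes. Dilution preserves the law of $X$ and the correct predictor. Any procedure that learns this predictor from polynomially many examples with $O(\gamma^{-2+\kappa})$ labels each can therefore be run on a constant number of labels per example, with $\gamma$ replaced by a fixed power of $\gamma$.

\section{Which problems require cleaning}

We now decide between the two alternatives for majority tasks. We first let the surrogate range over all convex losses of a given dimension, and then we fix it.

\subsection{Convex surrogates and parity decision trees}

For $I\subset[n]$ write $\sigma^I=\prod_{i\in I}\sigma_i$. A \emph{parity decision tree}~\cite{KM} queries such products adaptively and outputs a prediction at each leaf. Let $D_\oplus(T)$ be the least depth of a tree that outputs $T(\sigma)$ for every $\sigma\in S$.

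\begin{theorem}\label{thm:tree}
Let $T$ be a majority task with $n$ questions, and consider the class of convex surrogates of dimension $d\ge1$.
\begin{enumerate}
\item[(i)] If $d\ge D_\oplus(T)$, then $n$ labels suffice. A single aggregator and a single strongly convex loss with Lipschitz gradient achieve $\zeta(\gamma)\ge c\gamma^{2nd}$ for all $\gamma\in(0,1]$, where $c=c(d)>0$.
\item[(ii)] If $d<D_\oplus(T)$, then the class requires cleaning.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tree}. In part~(i), the sign of the $t$th coordinate of the minimizer answers the $t$th query. For part~(ii), we repeatedly find two nearly optimal scores whose difference in risk varies substantially over the remaining distributions, and we hold that difference nearly fixed. Doing so either reveals one parity of the majority answers or replaces an earlier constraint with a tighter one. Convexity permits at most $d$ constraints at a time, and the polynomial gap permits only finitely many replacements.

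Part~(ii) also covers protocols that choose their questions adaptively. With $\mc{Y}=\{\pm1\}^n$, a protocol that consults at most $m$ annotators is an aggregator of $m$ labels.

\subsection{A fixed polyhedral surrogate}

Suppose $\mc{A}$ is finite. For a distribution $q$ on $\mc{A}$, let
\[
L_r(q)=\inf_{\pred(s)=r}\ \sum_{a}q_a\varphi(s,a).
\]
Call the surrogate \emph{polyhedral} if every $L_r$ is a minimum of finitely many linear functions. This includes piecewise linear losses on polytopes with an argmax or sorting decoder, such as the structured hinge losses in~\cite{CD}. For these surrogates, one family of aggregators decides the question.

\begin{theorem}\label{thm:poly}
For a majority task $T$ with $n$ questions and a polyhedral surrogate, the following are equivalent.
\begin{enumerate}
\item[(a)] The surrogate does not require cleaning.
\item[(b)] There are $J<|\mc{A}|$, vectors $b_0,\ldots,b_J\in\R^{\mc{A}}$, and sets $I_1,\ldots,I_J\subset[n]$ such that, for all small $\theta>0$,
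\[
q_\sigma=b_0+\sum_{i=1}^J\theta^i\sigma^{I_i}b_i
\]
is a distribution for every $\sigma\in\{\pm1\}^n$, and $T(\sigma)$ is the unique minimizer of $r\mapsto L_r(q_\sigma)$ for every $\sigma\in S$.
\item[(c)] $n$ labels suffice.
\end{enumerate}
\end{theorem}

Condition~(b) involves only the signs of finitely many linear functions of the $b_i$. It makes no reference to the margin or to the number of labels. We prove the theorem in Appendix~\ref{app:poly}.

\subsection{Examples}\label{sec:examples}

The proofs for this section appear in Appendix~\ref{app:examples}.

\subsubsection{Structured prediction and ranking}

When the target is the whole vector of majority answers, the threshold depends essentially only on how many such vectors are possible.

\begin{corollary}\label{cor:count}
Let $T$ be injective on $S$. Convex surrogates of dimension $d$ require cleaning if $d<\log_2|S|$, while $n$ labels suffice if $d\ge\lceil\log_2|S|\rceil+2$.
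\end{corollary}

For ranking, ask one question for each pair among $k$ items. A label may be a single comparison or a complete ranking. Let $S$ be the $k!$ transitive tournaments, and let the target be the order on which all pairwise majorities agree. This order minimizes pairwise disagreement, and returning it is the pairwise majority consistency axiom for reward models~\cite{Ge}. Corollary~\ref{cor:count} places the threshold within two of $\lceil\log_2k!\rceil$.

Since $2^k<k!$ for $k\ge4$, the class of all convex losses on $k$ item scores requires cleaning, whatever the decoder. With scores normalized to sum to zero, the same holds for $k=3$. So a growing number of labels, as used in~\cite{DMJ}, is needed for this target even though the preferences have no ties or cycles. It stops being needed at about $k\log_2k$ outputs.

\subsubsection{General finite losses}

The lower bound extends to losses that are neither majority tasks nor centered.

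\begin{corollary}\label{cor:loss}
In Example~\ref{ex:loss}, fix any distribution $p_0$. Restrict the rows $\ell_r$ of the predictions optimal at $p_0$ to the support of $p_0$, and let $D_0$ be the dimension of their affine hull. Convex surrogates of dimension $d<D_0$ require cleaning. For some prediction $r$, this remains true even if the task is only to decide whether $y^\star(p)=r$.
\end{corollary}

The number $D_0$ is the feasible-subspace bound of~\cite{RA}, which they prove for one label and with ties allowed. Every bound obtained by that method therefore survives both the removal of ties and the aggregation of $O(\gamma^{-2+\kappa})$ labels, for surrogates with a polynomial gap.

If all predictions tie at a full-support $p_0$, the corollary is sharp. In that case $\ell(r,y)=\ell(r_0,y)+\ip{\alpha_r}{\beta_y}$ with $\alpha_r,\beta_y\in\R^{D_0}$, and least squares on $\beta_Y$ has gap of order $\gamma^2$ from one label~\cite{RAT}. The label count then falls from quadratic to one at $d=D_0$. This happens at $d=k-1$ for $k$-class classification and at $d=(k-1)^2$ for matching two sets of size $k$.

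\subsubsection{The multiclass hinge loss}

A particular loss can require cleaning even when its dimension is large enough.

\begin{corollary}\label{cor:hinge}
For classification with $k\ge3$ classes, take $\Theta=[0,1]^k$, $\mc{A}=[k]$, an argmax decoder, and the Crammer--Singer loss~\cite{CS}
\[
\varphi(s,a)=\tfrac12\max_{j}\big(1\{j\ne a\}+s_j-s_a\big).
\]
This surrogate requires cleaning.
\end{corollary}

This loss is inconsistent with one label~\cite{Liu}, and majority vote repairs it~\cite{CD}. By Corollary~\ref{cor:hinge}, no aggregator attains a polynomial gap with a smaller label exponent.

\section{Discussion and future work}

For centered tasks, the choice of loss determines whether the annotation budget per example must grow as the labels become noisier. When it must grow, it must grow at essentially the rate needed to clean each label. Three questions remain.

\paragraph{Constants and exponents.}
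The loss in Theorem~\ref{thm:tree}(i) shows that the threshold is exact, but its gap is too small to recommend it in practice. Theorem~\ref{thm:gap} also increases the exponent $C$. Fixing $C$ in advance may reveal a finer tradeoff with the number of labels.

\paragraph{Other tasks.}
We have not proved a gap theorem for tasks that are not centered, nor an exact threshold when the questions are linearly dependent. Nonlinear targets, such as the higher-order spectral rankings raised in~\cite{CD}, also lie outside our characterization.

\paragraph{Smaller gaps.}
The exponent $2$ does need a condition on the gap. Suppose the task is to decide whether all $n$ majority answers are positive, so that $D_\oplus=n$. Once $m\ge\gamma^{-1}\log(2n)$, the sign of $\sum_i(1-\mu_i)^m-1$ gives the answer. This polynomial has an unbiased estimate from $m$ labels, which yields a consistent linear loss in dimension one. That estimate has range exponential in $m$, so the normalized gap is exponentially small. Our lower bounds do not address such losses.

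\appendix

\section{Proofs for Section~\ref{sec:gap}}\label{app:gap}

\subsection{Proof of Proposition~\ref{prop:sim}}

Let $B=1/\min_yp_0(y)$ and $\eps=B\lambda\sqrt m$. By enlarging $C_N$ we may assume $\eps\le1/2$. Write $\E_0$ and $\|\cdot\|_r$ for expectation and norms under $z\sim p_0^{\otimes m}$. Define
\[
h(y,y')=\frac{1\{y=y'\}}{p_0(y')}-1,\qquad
\xi_p(y')=\E_p[h(Y,y')]=\frac{p(y')}{p_0(y')}-1.
\]
Both functions are bounded by $B$ and have mean zero when $y'\sim p_0$. The density of $(p^\lambda)^{\otimes m}$ relative to $p_0^{\otimes m}$ is
\[
W_p(z)=\prod_{i=1}^m(1+\lambda\xi_p(z_i))
=\sum_{j\ge0}\lambda^j\sum_{i_1<\cdots<i_j}\prod_{l=1}^j\xi_p(z_{i_l}).
\]
For $\by\in\mc{Y}^N$, put
\[
U_j(\by,z)=\lambda^j\sum_{i_1<\cdots<i_j}\prod_{l=1}^jh(y_l,z_{i_l}),\qquad U=\sum_{j=1}^NU_j.
\]
By independence of $Y_1,\ldots,Y_N$, the function $1+\E_pU$ consists of the terms of $W_p$ with $j\le N$. Products over distinct index sets are orthogonal, so
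\begin{equation}\label{eq:trunc}
\|1+\E_pU-W_p\|_2^2\le\sum_{j>N}\eps^{2j}\le2\eps^{2N+2}.
\end{equation}

For fixed $\by$, the function $1+U$ has mean one but may be negative. In the expansion of $\E_0U_j^{2N}$, a term vanishes if some index occurs exactly once. Each remaining term has at most $Nj$ distinct indices, so there are at most $m^{Nj}(Nj)^{2Nj}$ of them. Hence $\|U_j\|_{2N}\le(Nj\eps)^j$, and
\[
\E_0(1+U)_-\le\E_0U^{2N}=O_N(\eps^{N+1}).
\]
Let $G(\by)$ have density $(1+U)_+/\E_0(1+U)_+$. This density is within $2\E_0(1+U)_-$ of $1+U$ in $L^1$. Averaging over $\by\sim p^{\otimes N}$ and applying~\eqref{eq:trunc} proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

Let $C$ be the exponent in Definition~\ref{def:suffice}. Fix positive integers $K$ and $N$ with $\kappa(K+1)>4$ and $N\ge C(K+1)$. Given $\gamma$, put $\lambda=\gamma^K$, and take the surrogate and aggregator $A$ designed for margin $\gamma^{K+1}$. Their label count satisfies
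\[
\lambda^2m=O(\gamma^{\kappa(K+1)-2})\le\gamma^2
\]
for small $\gamma$. Now use the same surrogate with the $N$-label aggregator $A\circ G$. Because $0\le\varphi\le1$, its risk at $(s,p)$ is within $C_N\gamma^{N+1}$ of the original risk at $(s,p^\lambda)$. If $p\in\mc{P}_\gamma$, then $p^\lambda\in\mc{P}_{\gamma^{K+1}}$ and has the same correct prediction. The new gap is therefore at least
\[
\gamma^{C(K+1)}-2C_N\gamma^{N+1}\ge\tfrac12\gamma^{C(K+1)}
\]
for small $\gamma$. \qed

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

\subsection{From a tree to a convex loss}

Pad the tree to a complete tree of depth $d$ using the empty query, whose answer is $+1$. Index the nodes that make the $t$th query by the earlier answers $\nu\in\{\pm1\}^{t-1}$, and let $I_\nu$ be the query at $\nu$. The aggregator returns the numbers $a_\nu=\prod_{i\in I_\nu}v_i(Y_i)\in[-1,1]$, whose means are $\prod_{i\in I_\nu}\mu_i(p)$.

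\paragraph{The loss.}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. At the root put $h_\emptyset(s)=s_1$. For $\nu\in\{\pm1\}^{t-1}$ with $2\le t\le d$, put
\[
h_\nu(s)=|s_{t-1}|\,s_t\prod_{l<t}\chi(s_{l+1}/s_l)
\quad\text{on } O_\nu=\{s:\nu_ls_l>0\text{ for all }l<t\},
\]
and $h_\nu=0$ elsewhere.

On $O_\nu$ this function is smooth, and it vanishes locally unless $|s_t|\le|s_{t-1}|\le\cdots\le|s_1|$. On that set the $r$th derivatives of each cutoff factor are $O(|s_{t-1}|^{-r})$, and $|s_{t-1}|$ is the distance to the boundary of $O_\nu$. Thus $h_\nu=O(s_{t-1}^2)$, $\nabla h_\nu=O(|s_{t-1}|)$, and $\nabla^2h_\nu=O(1)$ there. It follows that $h_\nu$ has a Lipschitz gradient on all of $\R^d$. For a small enough $c_0=c_0(d)\in(0,\frac14]$, the loss
\[
\varphi(s,a)=\tfrac12\|s\|_2^2-c_0\sum_\nu a_\nu h_\nu(s)
\]
is therefore $\frac12$-strongly convex for every $a$. Decode $s$ by the prediction at the leaf $\sgn s$, resolving zeros arbitrarily.

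\paragraph{Its minimizer.}
Let $p\in\mc{P}_\gamma$, and let $\omega_1,\ldots,\omega_d$ be the answers along the path of $\sgn\mu(p)$. At the $t$th node of this path, $a_\nu$ has mean $\omega_tq_t$ with $q_t\in[\gamma^n,1]$. Put $q_{d+1}=\theta_{d+1}=0$ and define, backwards,
\[
\theta_t=\frac{c_0q_t}{1-c_0q_{t+1}\theta_{t+1}}.
\]
By induction $c_0q_t\le\theta_t\le\frac13$. Let $s_t^\star=\omega_t\theta_1\cdots\theta_t$.

Near $s^\star$, only the nodes on the path contribute and all cutoffs equal $1$. In the coordinates $b_t=\omega_ts_t$, with $b_0=1$, the risk there is $\frac12\sum_{t=1}^db_t^2-c_0\sum_{t=1}^dq_tb_{t-1}b_t$. Its stationarity equations are $b_t=c_0q_tb_{t-1}+c_0q_{t+1}b_{t+1}$, and they hold at $s^\star$ by the choice of $\theta_t$. So $s^\star$ is the global minimizer.

Every coordinate of $s^\star$ has magnitude at least $(c_0\gamma^n)^d$. A wrongly decoded score is at least this far from $s^\star$, so its excess risk is at least $\frac14(c_0\gamma^n)^{2d}$. Restricting to $\Theta=[-1,1]^d$ and rescaling the loss into $[0,1]$ proves part~(i).

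\subsection{Conventions for the lower bound}\label{app:conv}

By Theorem~\ref{thm:gap}, part~(ii) follows if we assume that a fixed number $m$ of labels suffices and construct a tree of depth at most $d$. Put $\gamma=\eps^5$, and choose $C$ so that the gap is at least $\eps^C$.

The surrogate depends on $\eps$, and so will most objects below. Let $\eps$ run through a sequence tending to zero, and fix a nonprincipal ultrafilter on that sequence. All limits and all statements about small $\eps$ refer to this ultrafilter. Each family $a=(a_\eps)$ of numbers then has an \emph{order}
\[
\ord(a)=\lim\frac{\log|a_\eps|}{\log\eps}\in[-\infty,\infty].
\]
When the order is finite, $|a|=\eps^{\ord(a)+o(1)}$. Constants in $O(\cdot)$ may depend on earlier steps of the construction, but never on $\eps$.

Fix a full-support $p_0$ with $\mu(p_0)=0$. The matrix $\Sigma=\E_{p_0}[vv^\top]$ is invertible. For small $\mu\in\R^n$,
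\[
p_\mu(y)=p_0(y)\big(1+\mu^\top\Sigma^{-1}v(y)\big)
\]
is a distribution under which $v$ has mean $\mu$. We write $L(s,\mu)$ and $\delta(s,\mu)$ for the risks at $p_\mu$. Averaging over the aggregator's randomness gives
\[
L(s,\mu)=\sum_{\by\in\mc{Y}^m}\pi_\by(\mu)\varphi_\by(s),\qquad\pi_\by(\mu)=\prod_{i=1}^mp_\mu(y_i),
\]
with each $\varphi_\by:\Theta\to[0,1]$ convex. This is a polynomial in $\mu$, so it extends to complex arguments. On the region
\[
\Omega=\{\mu\in\C^n:\eps^5<|\mu_i|<\eps^3\text{ for all }i\}
\]
we have
\begin{equation}\label{eq:flat}
\pi_\by(\mu)=\pi_\by(0)(1+O(\eps^3)).
\end{equation}
If $\mu\in\Omega$ is real and $\sgn\mu\in S$, then $p_\mu\in\mc{P}_\gamma$.

\subsection{Charts}

We represent a node of the tree by a family of distributions along which $j$ differences of risks are coordinate functions. For $\alpha\in\Z^n$ write $\mu^\alpha=\prod_i\mu_i^{\alpha_i}$. For $\eta>0$, let
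\[
U_j(\eta)=\{(\tau,u)\in\C^j\times\C^{n-j}:|\tau_l|<\eps^{-\eta},\ \eps^{\eta}<|u_i|<\eps^{-\eta}\text{ for all }l,i\}.
\]

\begin{definition}
A \emph{chart of rank $j$} has a width $\eta>0$, a basis $\alpha_1,\ldots,\alpha_j,\beta_1,\ldots,\beta_{n-j}$ of $\Z^n$, and signs $\omega_1,\ldots,\omega_j$, none of which depend on $\eps$. For small $\eps$ it has a holomorphic map $\Phi:U_j(\eta)\to\Omega$, real at real points, together with scores $a_l,b_l\in\Theta$ and numbers $t_l\ge\eps^C$ for $l\le j$. These must satisfy the following.
\begin{enumerate}
\item[(C1)] At real points, $\sgn\Phi^{\alpha_l}=\omega_l$ and $\sgn\Phi^{\beta_i}=\sgn u_i$.
\item[(C2)] At real points, $\delta(a_l,\Phi)\le t_l$ and $\delta(b_l,\Phi)\le t_l$.
\item[(C3)] With $f_l=L(a_l,\cdot)-L(b_l,\cdot)$, we have $f_l(\Phi(\tau,u))=c_l+\rho_l\tau_l$ for real $c_l,\rho_l$ with $\ord(\rho_l/t_l)<2$.
\end{enumerate}
The \emph{cell} of the chart is $H=\{\sigma\in\{\pm1\}^n:\sigma^{\alpha_l}=\omega_l\text{ for all }l\le j\}$.
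\end{definition}

Each $\sigma\in H$ is the sign vector of $\Phi(0,u)$ at $u_i=\sigma^{\beta_i}$. This follows from (C1), because a sign vector is determined by its monomials over a basis of $\Z^n$. The map $\Phi(u)=\eps^4u$, with width $1$ and the standard basis, is a chart of rank $0$ whose cell is the whole cube.

The next lemma is the only place where we use convexity.

\begin{lemma}\label{lem:rank}
Every chart has rank at most $d$.
\end{lemma}

\begin{proof}
If $j>d$, there is $\theta\in\R^j$ with $\|\theta\|_1=1$ and $\sum_l\theta_l(a_l-b_l)=0$. Exchanging $a_l$ and $b_l$ where necessary, assume $\theta\ge0$. Let $\bar s=\sum_l\theta_la_l=\sum_l\theta_lb_l\in\Theta$. Define
\[
J_a(\mu)=\sum_l\theta_lL(a_l,\mu)-L(\bar s,\mu),
\]
and define $J_b$ likewise, so that $\sum_l\theta_lf_l=J_a-J_b$.

Put $\mu_0=\Phi(0,\ones)$ and $\mu_1=\Phi(\sgn\rho,\ones)$. By convexity of each $\varphi_\by$, the function $J_a$ is a nonnegative combination of the $\pi_\by$. So~\eqref{eq:flat} gives $J_a(\mu_1)=J_a(\mu_0)(1+O(\eps^3))$. By (C2), $0\le J_a(\mu_0)\le\sum_l\theta_lt_l$. The same two facts hold for $J_b$. Using (C3),
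\[
\sum_l\theta_l|\rho_l|=\sum_l\theta_l\big(f_l(\mu_1)-f_l(\mu_0)\big)=O(\eps^3)\sum_l\theta_lt_l.
\]
This contradicts $|\rho_l|\ge\eps^2t_l$.
\end{proof}

For a chart of rank $j\ge1$, let $\vol(\Phi)$ be the supremum, over the real points of $U_j(\eta/2)$, of the largest absolute $j\times j$ minor of $\partial\Phi/\partial\tau$. Cauchy's estimate gives $\vol(\Phi)=O(1)$. The gradients of the $f_l$ are $O(1)$, so (C3) and the Cauchy--Binet formula give $\prod_l|\rho_l|=O(\vol(\Phi))$. Since $|\rho_l|\ge\eps^{C+2}$, every such chart satisfies
\begin{equation}\label{eq:vol}
0\le\ord(\vol(\Phi))\le j(C+2).
\end{equation}

\subsection{Refining a chart}

\begin{lemma}\label{lem:step}
For a chart $\Phi$ of rank $j$ and cell $H$, at least one of the following holds.
\begin{enumerate}
\item[(a)] $T$ is constant on $H\cap S$.
\item[(b)] There is $\alpha\in\Z^n$ such that, for each $\omega=\pm1$, some chart of rank $j+1$ has cell $H\cap\{\sigma^\alpha=\omega\}$.
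\item[(c)] $j\ge1$, and some chart $\Phi'$ of rank $j$ and cell $H$ has $\ord(\vol(\Phi'))\ge\ord(\vol(\Phi))+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $M$ with $M\eta/2\ge C+2$. Then choose $\eta'\in(0,\eta/2]$ so small that
\begin{equation}\label{eq:room}
M\eta'\le\tfrac14\qquad\text{and}\qquad\ord(\rho_l/t_l)+\eta'<2\quad\text{for all }l\le j.
\end{equation}

\emph{Step 1: a difference of risks that varies.}
Let $Q=\Phi(U_j(\eta')\cap\R^n)$. For each $\mu\in Q$, choose $s(\mu)$ with $\delta(s(\mu),\mu)\le\eps^C/4$, and put
\[
t=\sup_{\mu,\mu'\in Q}\delta(s(\mu),\mu').
\]
Suppose $t<\eps^C$. Then a single score has excess risk below the calibration gap throughout $Q$. Every $\sigma\in H$ is the sign vector of a point of $Q$, so this score decodes to $T(\sigma)$ for all $\sigma\in H\cap S$. This is~(a).

Otherwise $\eps^C\le t\le1$. Choose $\mu,\mu'\in Q$ with $\delta(s(\mu),\mu')\ge3t/4$. Let $a=s(\mu)$, $b=s(\mu')$, and $f=L(a,\cdot)-L(b,\cdot)$. Both scores have excess risk at most $t$ throughout $Q$, while $f(\mu')\ge t/2$ and $f(\mu)\le t/4$.

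\emph{Step 2: a dominant monomial.}
The function $F=f\circ\Phi$ is holomorphic on $U_j(\eta)$, real at real points, and bounded by $2$ because of~\eqref{eq:flat}. With $z=(\tau,u)$, it has a Laurent expansion
\[
F(z)=\sum_{e\in\Z_+^j\times\Z^{n-j}}F_ez^e,\qquad F_e\in\R,\quad|F_e|\le2\eps^{\eta\|e\|_1}.
\]
On $U_j(\eta')$, the terms with $\|e\|_1>M$ sum to $O(\eps^{M\eta/2})=O(\eps^2t)$. Since $F$ varies by at least $t/4$ there, some $e$ with $0<\|e\|_1\le M$ has $\ord(F_e/t)\le M\eta'\le\frac14$.

Choose $w\in(0,\eta'/2)^n$ outside finitely many hyperplanes, so that the finite numbers among
\[
\ord(F_e/t)+\ip{e}{w},\qquad0<\|e\|_1\le M,
\]
are distinct. None of them is $-\infty$, because $t\ge\eps^C$. From now on let $e$ denote the minimizer, whose value is below $\frac12$. Substitute $\eps^{w_i}z_i$ for each $z_i$. For a sufficiently small $\eta''\in(0,\eta'/2)$, the region
\[
V=\{z:\eps^{\eta''}<|z_i|<\eps^{-\eta''}\text{ for all }i\}
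\]
in the new coordinates lies inside the old $U_j(\eta')$, and the term $e$ dominates the other nonconstant terms and the tail there. Thus, uniformly on $V$,
\begin{equation}\label{eq:dominant}
F=F_0+\rho z^e(1+o(1)),\qquad\rho\in\R,\quad\ord(\rho/t)<\tfrac12.
\end{equation}

\emph{Step 3: a pivot coordinate.}
There are two cases. In the \emph{exchange case}, $z^e$ involves no $u$ coordinate. Choose $i\le j$ with $e_i\ne0$, and set $\omega=1$ and $j'=j$.

In the \emph{query case}, the $u$ part of $e$ is a nonzero multiple of a primitive vector $g_1\in\Z^{n-j}$. Extend $g_1$ to a basis $g_1,\ldots,g_{n-j}$ of $\Z^{n-j}$. Replace the coordinates $u_h$ by the monomials $u^{g_h}$, and replace $\beta_h$ by $\sum_lg_{hl}\beta_l$. This change has a monomial inverse, so it preserves real points, and it preserves (C1). After decreasing $\eta''$, \eqref{eq:dominant} still holds, and $z^e$ now involves $u_1$ but no other $u$ coordinate. Set $i=j'=j+1$, so that $z_i=u_1$. Put $\alpha=\alpha_{j+1}=\beta_1$, and let $\omega=\omega_{j+1}$ be either sign.

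\emph{Step 4: the new chart.}
Let $(\tau',u')$ range over $U_{j'}(\eta''/2)$, where $u'$ stands for the $u$ coordinates other than the pivot $z_i$. For $l\le j$ with $l\ne i$, put
\[
z_l=1+\eps^{\eta''}\tau_l'=1+o(1).
\]
Fix a small closed disk around $\omega$ that avoids $0$ and in which $(z_i/\omega)^{e_i}-1$ has only the simple zero $\omega$. By~\eqref{eq:dominant},
\[
G:=\frac{F-F_0}{\rho\,\omega^{e_i}}=(z_i/\omega)^{e_i}+o(1)
\]
uniformly for $z_i$ in this disk and for all $(\tau',u')$. We determine $z_i$ from the equation
\begin{equation}\label{eq:solve}
G=1+\eps\tau_i'.
\end{equation}
The right side is $1+o(1)$. By Rouch\'e's theorem,~\eqref{eq:solve} has exactly one root in the disk, and that root is simple and equals $\omega+o(1)$. It is holomorphic in $(\tau',u')$ by the implicit function theorem. For real $(\tau',u')$ it is real, since its conjugate is also a root. Cauchy's estimate gives $|\partial G/\partial z_i|=|e_i|+o(1)$ at the root, so $\partial z_i/\partial\tau_i'=O(\eps)$.

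Let $\Phi'$ be $\Phi$ composed with all these substitutions. Give it the data $(a,b,t)$ at index $i$, and keep the old data at the other indices. Condition (C1) holds because $\sgn z_i=\omega$ at real points. Condition (C2) holds because $\Phi'$ maps real points into $Q$. For (C3), equation~\eqref{eq:solve} makes $f\circ\Phi'$ an affine function of $\tau_i'$ with slope $\pm\eps\rho$, and $\ord(\eps\rho/t)<\frac32$. Each other slope $\rho_l$ is multiplied by $\eps^{w_l+\eta''}$, which~\eqref{eq:room} permits because $w_l+\eta''<\eta'$. So $\Phi'$ is a chart.

In the query case this proves~(b). In the exchange case, the old coordinates $u$ do not depend on $\tau'$, and the Jacobian $\partial\tau/\partial\tau'$ is diagonal outside row $i$. Its determinant is
\[
\eps^{w_i}\frac{\partial z_i}{\partial\tau_i'}\prod_{l\le j,\ l\ne i}\eps^{w_l+\eta''}=O(\eps).
\]
Real points of the new domain map to real points of $U_j(\eta/2)$. Hence $\vol(\Phi')=O(\eps)\vol(\Phi)$, which is~(c).
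\end{proof}

\subsection{Building the tree}

Start from the chart of rank $0$. At each node, apply Lemma~\ref{lem:step} repeatedly. By~\eqref{eq:vol}, alternative~(c) can occur only finitely many times in succession. Under~(a), make the node a leaf and output the common value of $T$, or anything if $H\cap S$ is empty. Under~(b), query the parity $\sigma^\alpha$ and continue from the two new charts.

The sign vectors that reach a node form the cell of its chart, so the tree computes $T$. The depth of a node is the rank of its chart, which is at most $d$ by Lemma~\ref{lem:rank}. Thus $D_\oplus(T)\le d$, proving part~(ii). \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Write $L_r(q)=\min_{g\in G_r}\ip{g}{q}$ with each $G_r$ finite. Clearly (c) implies (a).

\paragraph{(b) implies (c).}
Round each $v_i(Y_i)$ independently and without bias to a sign $\hat\sigma_i$. Draw the aggregate from $q_{\hat\sigma}$, with $\theta=\gamma^{n+1}$. Its law is
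\[
q=b_0+\sum_{i=1}^J\theta^i\Big(\prod_{l\in I_i}\mu_l(p)\Big)b_i.
\]
For $p\in\mc{P}_\gamma$, the coefficient of $b_i$ has magnitude in $[\theta^i\gamma^n,\theta^i]$, so it exceeds the next coefficient by a factor of at least $1/\gamma$. For small $\gamma$, the sign of any fixed linear function of $q$ is therefore decided by the first $b_i$ on which it is nonzero. That sign agrees with the one at $q_\sigma$, where $\sigma=\sgn\mu(p)$, and a nonzero value is at least a constant times $\theta^J\gamma^n$ in magnitude. Applying this to all differences of elements of $\bigcup_rG_r$ gives a polynomial gap.

\paragraph{(a) implies (b).}
By Theorem~\ref{thm:gap}, a fixed $m$ suffices. Adopt the conventions on $\eps$, orders, and $p_\mu$ from Appendix~\ref{app:conv}. The law of the aggregate under $p_\mu$ is a vector of polynomials $q(\mu)=\sum_e\mu^eq_e$ of degree at most $m$, with bounded coefficients that depend on $\eps$.

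For each $e$, the sets $\{g\in\R^{\mc{A}}:\ord\ip{g}{q_e}\ge t\}$ are nested subspaces. So $\ord\ip{g}{q_e}$ takes finitely many values as $g$ varies. Choose $w\in(3,5)^n$ such that a finite value of $\ord\ip{g}{q_e}+\ip{e}{w}$ determines $e$, whatever $g$ is. Let $\mu_\sigma=(\sigma_i\eps^{w_i})_{i\le n}$. For each $g$, either $\ip{g}{q(\mu_\sigma)}$ has infinite order for all $\sigma$, or one monomial $e$ dominates and
\begin{equation}\label{eq:char}
\ip{g}{q(\mu_\sigma)}=\sigma^e\ip{g}{q(\mu_\ones)}(1+o(1))\quad\text{for all }\sigma.
\end{equation}
In the second case, $e$ is determined by the finite order of $\ip{g}{q(\mu_\ones)}$.

Next we expand $q(\mu_\ones)$. Let $b_0$ be its limit, and let $\lambda_0=1$. While the remainder is nonzero, let $b_i$ be the limit of its direction, let $\lambda_i>0$ be its component along $b_i$, and subtract $\lambda_ib_i$. The vectors $b_1,b_2,\ldots$ are orthonormal and their entries sum to zero. The process therefore stops after at most $|\mc{A}|-1$ steps, with
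\[
q(\mu_\ones)=\sum_i\lambda_ib_i,\qquad\lambda_{i+1}=o(\lambda_i).
\]
Retain the initial segment $i=0,\ldots,J$ on which $\lambda_i$ has finite order. The $b_i$ are linearly independent, so each such $i$ is the first index with $\ip{g}{b_i}\ne0$ for some $g$. All these $g$ have the same order, namely $\ord(\lambda_i)$, and hence the same monomial $e$ in~\eqref{eq:char}. Let $I_i$ be the set of its odd exponents. Taking $g=\ones$ shows that $I_0=\emptyset$.

Define $q_\sigma$ as in~(b). If $g$ is orthogonal to $b_0,\ldots,b_J$, then $\ip{g}{q_\sigma}=0$ and $\ip{g}{q(\mu_\sigma)}$ has infinite order. Otherwise~\eqref{eq:char} shows that these two numbers have the same nonzero sign for small $\theta$ and $\eps$. Taking $g$ to be each coordinate vector shows that $q_\sigma\ge0$, and its entries sum to one.

Finally, let $\sigma\in S$. The calibration gap supplies $g\in G_{T(\sigma)}$, which we may take independent of $\eps$, with $\ip{g'-g}{q(\mu_\sigma)}\ge\eps^C$ for all $g'\in G_r$ and $r\ne T(\sigma)$. These quantities have finite order, so $\ip{g'-g}{q_\sigma}>0$. This proves~(b). \qed

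\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\subsection{Proof of Corollary~\ref{cor:count}}

A tree for an injective $T$ needs $|S|$ leaves, so $D_\oplus(T)\ge\log_2|S|$.

Conversely, suppose a set $S'$ of $M$ sign vectors remains possible. By orthogonality, the average of $(\sum_{\sigma\in S'}\sigma^I)^2$ over $I\subset[n]$ equals $M$. Some query therefore leaves $M'\le(M+\sqrt M)/2$ vectors for either answer, and then $\sqrt{M'}\le(\sqrt M+\frac12)/\sqrt2$. After $\lceil\log_2|S|\rceil$ such queries,
\[
\sqrt M\le1+\tfrac12\sum_{i\ge1}2^{-i/2}<\sqrt5,
\]
so $M\le4$. If $2\le M\le4$, the empty query has squared sum $M^2>M$. Another query must have squared sum below $M$, and it splits $S'$ as evenly as possible. Two further queries thus finish. Now apply Theorem~\ref{thm:tree}. \qed

\subsection{Proof of Corollary~\ref{cor:loss}}

Write $n=D_0$, and let $Q_0$ be the convex hull of the restricted rows. Choose faces $Q_0\supset Q_1\supset\cdots\supset Q_n$ with $\dim Q_i=n-i$. Choose vectors $b_i$, supported on the support of $p_0$, such that $Q_i$ is the set of minimizers of $\ip{b_i}{\cdot}$ on $Q_{i-1}$. Since $\ip{p_0}{\cdot}$ is constant on $Q_0$, we may subtract multiples of $p_0$ and assume that each $b_i$ sums to zero. The rows of $\ell$ are distinct, so there is also a distribution $q$ under which all predictions have different risks.

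Let $\lambda=\gamma^K$, with $K$ chosen below. For small $\gamma$ and $x\in[-1,1]^n$,
\[
P_x=p_0+\sum_{i=1}^n\gamma^{2i}x_ib_i+\lambda\gamma^{2n+2}(q-p_0)
\]
is a distribution. Suppose $\min_i|x_i|\ge\gamma$ and put $\sigma=\sgn x$. In $P_{\lambda x}$, each coefficient exceeds the next in magnitude by a factor of at least $1/\gamma$. For small $\gamma$, the optimal prediction is therefore the unique lexicographic minimizer $r_\sigma$ of
\[
\big(\ip{p_0}{\ell_r},\ \sigma_1\ip{b_1}{\ell_r},\ \ldots,\ \sigma_n\ip{b_n}{\ell_r},\ \ip{q}{\ell_r}\big),
\]
and its margin is at least $\gamma'=\gamma^{K+2n+3}$. The restricted row of $r_\ones$ lies in $Q_n$. If the first negative entry of $\sigma$ is at $i$, then the restricted row of $r_\sigma$ maximizes $\ip{b_i}{\cdot}$ on $Q_{i-1}$, so it lies outside $Q_i$. Hence $r_\sigma=r_\ones$ exactly when $\sigma=\ones$.

Consider the majority task with labels in $\{\pm1\}^n$, $v(y)=y$, $S=\{\pm1\}^n$, and $T(\sigma)=1\{\sigma=\ones\}$. The leaf reached by $\ones$ must contain no other sign vector, so $D_\oplus(T)=n$. If its labels have mean $x$, then their dilutions toward the uniform distribution have mean $\lambda x$. Replacing each diluted label $y$ by a draw from $P_y$ produces labels with law $P_{\lambda x}$.

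Suppose $O(\gamma^{-2+\kappa})$ labels suffice, in dimension $d<n$, to decide whether $y^\star(p)=r_\ones$. For large $K$, the label count at margin $\gamma'$ satisfies $\lambda^2m\le\gamma^2$. As in the proof of Theorem~\ref{thm:gap}, Proposition~\ref{prop:sim} then simulates the $m$ diluted labels from a constant number while preserving a polynomial gap. So a constant number of labels suffices for $T$ in dimension $d$, contradicting Theorem~\ref{thm:tree}. A surrogate for the full task also solves this decision task, so the first claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:hinge}}

Let $q$ be the law of the aggregate. Suppose $s$ decodes to $y$ and leads the runner-up by $g\in[0,1]$. Then $2\varphi(s,y)=1-g$, and $2\varphi(s,a)\ge1+g$ for $a\ne y$, with equality at $s=ge_y$. Thus
\[
L_y(q)=\tfrac12-(q_y-\tfrac12)_+.
\]
A gap $\zeta>0$ therefore forces $q_{y^\star(p)}\ge\frac12+\zeta$ for all $p\in\mc{P}_\gamma$.

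For any class $r$, consider the loss $|s-1\{a=r\}|$ on $[0,1]$, decoded by thresholding at $\frac12$. With the same aggregator, it decides whether $y^\star(p)=r$ with gap at least $\zeta$. It is convex of dimension one, whereas $D_0=k-1\ge2$ at the uniform distribution. Corollary~\ref{cor:loss} completes the proof. \qed

\end{document}
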